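\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\begin{document}

\title{An elementary proof of the entanglement-assisted coding theorem for finite-dimensional compound quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berta, Gharibyan, and Walter determined the entanglement-assisted quantum capacity of an arbitrary set of quantum channels with fixed, finite input and output dimensions. We give a short proof of their formula. The direct part rests on Chebyshev's inequality, a finite subcover, and Pythagoras' theorem. It uses no decoupling, no smooth or R\'enyi entropies, and no representation theory. As in the original theorem, the assistance is a maximally entangled state of unrestricted size. Our decoder depends on neither the channel nor the input state. The same code therefore gives their formulas for an informed receiver and an informed sender, and it extends their feedback formula from finite to arbitrary sets of such channels.
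\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} capacity of a known memoryless classical channel is the largest mutual information that an input distribution can create across it~\cite{shannon}. If the users know only that the channel belongs to a set $\{\mathcal J^i\}_{i\in\cI}$, called a compound channel, then one code has to serve every member of the set, and the capacity becomes~\cite{bbt,wolfowitz59}
\begin{equation*}
\sup_P\inf_{i\in\cI} I(X:Y)_{\mathcal J^i(P)}.
\end{equation*}

Quantum channels behave in the same way when entanglement is free. Write $I(\rho,\cN)$ for the quantum mutual information between the output of a channel $\cN$ and a system that purifies its input $\rho$. In finite dimensions, a known channel has entanglement-assisted quantum capacity $\frac12\max_\rho I(\rho,\cN)$~\cite{bsst}. Berta, Gharibyan, and Walter~\cite{bgw} showed that an arbitrary set $\Pi=\{\cN^i_{A\to B}\}_{i\in\cI}$ of channels between finite-dimensional systems has capacity
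\begin{equation}\label{eq:main}
Q_E(\Pi)=\frac12\sup_\rho\inf_{i\in\cI}I(\rho,\cN^i).
\end{equation}
In this paper we show that ordinary typical projectors suffice to achieve~\eqref{eq:main}.

\paragraph*{Prior work}
For finite sets, \eqref{eq:main} is equivalent to a result of Datta, Suhov, and Dorlas~\cite{dsd}. We know of four approaches to the general case. The proof in~\cite{bgw} combines one-shot decoupling, the equipartition property of smooth entropies, and nets of channels that grow with the block length. Boche, Jan{\ss}en, and Kaltenstadler~\cite{bjk} independently reduced the problem to the coding theorem for compound classical-quantum channels (see~\cite{hayashi,mosonyi} for short proofs of the latter). Anshu, Jain, and Warsi~\cite{ajw-compound} used position-based coding, hypothesis testing, and a union of projectors built from Jordan's lemma. The simplest earlier proof known to us is due to Watanabe, Matsuura, and Takagi~\cite{wmt}, who combine position-based coding with a test obtained from Schur--Weyl duality. We compare it with ours in Section~\ref{sec:overview}.

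\paragraph*{Techniques}
The typical subspace of $\alpha^{\otimes n}$, for a positive definite state $\alpha$, carries almost all the weight of $\omega^{\otimes n}$ for every $\omega$ in a neighborhood of $\alpha$. This neighborhood does not shrink with $n$. By compactness, a fixed finite list of states $\alpha$ therefore serves all channels at all block lengths. The sender prepares her input by filtering maximally entangled states until one attempt succeeds. The receiver knows neither which $\alpha$ is relevant nor which attempt succeeded. He deals with both uncertainties in one step: he adds up the tests for all the possibilities and projects onto the eigenvalues of the sum that are not small.

\section{Overview of results}\label{sec:overview}

Throughout, $A$ and $B$ are finite-dimensional, and a compound channel is a family $\Pi=\{\cN^i_{A\to B}\}_{i\in\cI}$ of quantum channels with an arbitrary nonempty index set. We use the capacities defined in~\cite{bgw}.

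\paragraph{Uninformed users}
A code of block length $n$ consists of a maximally entangled state $\Phi^+_{A_1B_1}$ of any finite dimension, an encoding channel $\mathcal E_{A_0A_1\to A^n}$, and a decoding channel $\mathcal D_{B^nB_1\to A_0}$. It should transmit the $A_0$ half of a maximally entangled state $\Phi^+_{A_0R}$ of local dimension $M_0$. Its output under the $i$-th channel is
\begin{equation*}
\sigma^i_{A_0R}=\mathcal D\circ(\cN^i)^{\otimes n}\circ\mathcal E\,(\Phi^+_{A_0R}\otimes\Phi^+_{A_1B_1}),
\end{equation*}
and it has error at most $\delta$ if the fidelity $\tr[\Phi^+_{A_0R}\,\sigma^i]$ is at least $1-\delta$ for all $i$. If $M^*(n,\delta)$ is the supremum of $M_0$ over such codes, then
\begin{equation}\label{eq:capacity}
Q_E(\Pi):=\lim_{\delta\to0}\liminf_{n\to\infty}\frac1n\log M^*(n,\delta).
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{bgw}}]\label{thm:main}
Every finite-dimensional compound channel $\Pi=\{\cN^i\}_{i\in\cI}$ satisfies
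\begin{equation*}
Q_E(\Pi)=\frac12\sup_\rho\inf_{i\in\cI}I(\rho,\cN^i),
\end{equation*}
where $\rho$ ranges over the states on $A$.
\end{theorem}

\paragraph{Informed receiver}
Allowing $\mathcal D$ to depend on $i$ turns~\eqref{eq:capacity} into the capacity $Q_{E,IR}$.

\begin{theorem}[{\cite[Theorem 2]{bgw}}]\label{thm:IR}
Every finite-dimensional compound channel satisfies $Q_{E,IR}(\Pi)=Q_E(\Pi)$.
\end{theorem}

\paragraph{Informed sender}
Allowing $\mathcal E$, but not $\mathcal D$, to depend on $i$ gives $Q_{E,IS}$.

\begin{theorem}[{\cite[Theorem 3]{bgw}}]\label{thm:IS}
Every finite-dimensional compound channel satisfies
\begin{equation*}
Q_{E,IS}(\Pi)=\frac12\inf_{i\in\cI}\max_\rho I(\rho,\cN^i).
\end{equation*}
\end{theorem}

\paragraph{Feedback}
For the capacity $Q_{E,F}$, neither user is told $i$. Before each channel use, the receiver may process his systems and return any finite-dimensional system to the sender without noise. The sender then processes her systems to produce the next input. Both may keep quantum memory.

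\begin{theorem}\label{thm:F}
Every finite-dimensional compound channel satisfies $Q_{E,F}(\Pi)=Q_{E,IS}(\Pi)$.
\end{theorem}

For finite $\cI$ this is~\cite[Theorem 4]{bgw}. The case of infinite $\cI$ is left open there.

\paragraph{Classical communication}
All four direct parts follow, by teleportation, from one code for classical messages. Its encoder depends only on an input state, and its decoder does not even depend on that.

\begin{proposition}\label{prop:code}
Let $A,B$ be finite-dimensional and $r,\Delta>0$. There is a constant $c=c(d_A,d_B,r,\Delta)$ with the following property. For all positive integers $n$ and $M\le2^{nr}$ there are a maximally entangled state $\Phi^+_{A_1B_1}$, a measurement $\{\Lambda^m_{B^nB_1}\}_{m=1}^M$, and channels $\mathcal E^{\rho,m}_{A_1\to A^n}$ indexed by the states $\rho$ on $A$ and the messages $m$, such that
\begin{equation*}
\tr\bigl[\Lambda^m\,(\cN^{\otimes n}\circ\mathcal E^{\rho,m})(\Phi^+_{A_1B_1})\bigr]\ge1-\frac c{\sqrt n}
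\end{equation*}
for every $m$ and all $\rho$ and $\cN_{A\to B}$ with $I(\rho,\cN)\ge r+\Delta$.
\end{proposition}

\paragraph{Related work}
The test in~\cite[Proposition 8]{wmt} is built from Hayashi's universal symmetric states~\cite{hayashi}. That route needs Schur--Weyl duality with its dimension estimates, a variational formula for $\max_\sigma\tr[X\sigma^t]$, the quantum Sibson identity, and the limit of the R\'enyi mutual information at order one. A packing bound such as the Hayashi--Nagaoka inequality~\cite{hn} is then needed to make the test into a decoder. We use none of these. Their place is taken by Chebyshev's inequality and Lemmas~\ref{lem:decoder} and~\ref{lem:cover}, which are proved below in a few lines each. Moreover, plain position-based coding consumes copies of the purified input state, whereas Theorem~\ref{thm:main} permits only maximally entangled assistance. Our filtering step meets this requirement. Feedback also appears in~\cite[Section VII B]{wmt}, for variable-length codes.

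Our contribution is the way the proof is assembled; the individual devices are known. Position-based coding, including the use of several shared states per message, is due to Anshu, Jain, and Warsi~\cite{ajw-position,ajw-compound}. Filtering shared states until success is quantum rejection sampling, as in~\cite{jrs}. A spectral projector of a sum of tests is used by Harrow, Lin, and Montanaro in the proof of their quantum OR bound~\cite[Corollary 11]{hlm}. The Pythagorean estimate for sequential measurements is Sen's~\cite{sen}, and sequential position-based decoding appears in~\cite{omw}. Products of two typical projectors go back to~\cite{holevo,sw}. Adding a little white noise to the members of a net is customary for compound channels~\cite{bbn}, and the robustness of weak typicality is also exploited in~\cite{bl}. The converses are the standard entropic arguments~\cite{ac,bsst,bowen,bgw}, which we include in full.

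\section{Notation}\label{sec:notation}

We write $d_A$ for the dimension of $A$, $\tau_A=\id/d_A$ for the maximally mixed state, and $\norm\cdot$ for the Euclidean norm and the operator norm. Logarithms are binary, and the logarithm of a state is taken on its support. A state $\rho$ on $A$ has the purification
\begin{equation*}
\ket{\psi^\rho}_{A'A}:=\sqrt{d_A}\,(\id\otimes\sqrt\rho)\ket{\Phi^+}_{A'A},\qquad A'\cong A.
\end{equation*}

\subsection{Entropies}

Let $H$ be the von Neumann entropy, $H(X|Y)=H(XY)-H(Y)$, and $I(X:Y)=H(X)-H(X|Y)$. We set $I(\rho,\cN):=I(A':B)_{\cN(\psi^\rho)}$. Every other purification of $\rho$ gives the same value.

The direct parts use only that $H$ is continuous, is at most the logarithm of the dimension, and agrees on the two halves of a pure state. The converses use the following textbook forms of strong subadditivity~\cite{wilde}. The conditional entropy is concave in the state and satisfies
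\begin{align}
H(X|Y)+H(X|Y')&\ge0,\label{eq:wm}\\
H(XX'|YY')&\le H(X|Y)+H(X'|Y').\label{eq:subadd}
\end{align}
Also, the relative entropy $D$ does not increase under channels. Hence $I(X:Y)_\sigma=D(\sigma_{XY}\|\sigma_X\otimes\sigma_Y)$ is nonnegative and does not increase under local channels.

\subsection{Typical projectors}

Fix $\eta>0$. For a state $\alpha$, let $P_\alpha$ be the spectral projector of $\alpha^{\otimes n}$ for the interval $[2^{-n(H(\alpha)+2\eta)},2^{-n(H(\alpha)-2\eta)}]$. By definition,
\begin{equation}\label{eq:typ}
\begin{aligned}
P_\alpha&\le2^{n(H(\alpha)+2\eta)}\alpha^{\otimes n},\\
P_\alpha\alpha^{\otimes n}P_\alpha&\le2^{-n(H(\alpha)-2\eta)}\id.
\end{aligned}
\end{equation}
Let $\omega$ be a state supported in the support of $\alpha$ with $\lvert\tr[(\omega-\alpha)\log\alpha]\rvert\le\eta$. Measuring $-\log\alpha$ on each factor of $\omega^{\otimes n}$ gives independent, identically distributed outcomes whose mean is within $\eta$ of $H(\alpha)$. The projector $P_\alpha$ is the event that their average is within $2\eta$ of $H(\alpha)$. So Chebyshev's inequality gives
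\begin{equation}\label{eq:cheb}
\tr[(\id-P_\alpha)\,\omega^{\otimes n}]\le\frac{\tr[\omega(\log\alpha)^2]}{n\eta^2}.
\end{equation}
The numerator is at most $\norm{\log\alpha}^2$. For $\omega=\alpha$ it is also at most twice the dimension, since $x(\log x)^2\le2$ on $(0,1]$.

\section{Uninformed users and informed receiver}\label{sec:uninformed}

Clearly $Q_E\le Q_{E,IR}$. Theorems~\ref{thm:main} and~\ref{thm:IR} will thus follow from a lower bound on $Q_E$ (Section~\ref{sec:direct}) and an equal upper bound on $Q_{E,IR}$ (Section~\ref{sec:converse}). We begin with the decoder.

\subsection{One-shot decoding lemma}

In our application, $G_m$ will be a sum of many terms $ZZ^\dagger$. The lemma needs only one of them to accept the received state, and the measurement does not depend on which one does.

\begin{lemma}\label{lem:decoder}
Let $G_1,\dots,G_M\ge0$ be operators on a system $Y$, and let $\eps>0$. There is a measurement on $Y$ with outcomes $1,\dots,M$ such that the following holds. For every unit vector $\phi$ on $Y$ and any further system, every $m$, and every operator $Z$ on $Y$ with $ZZ^\dagger\le G_m$, the outcome on $\phi$ differs from $m$ with probability at most
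\begin{equation*}
2\eps+2\norm{\phi-Z\phi}+\frac2\eps\Bigl(\sum_{k\ne m}\braket{\phi|G_k|\phi}\Bigr)^{1/2}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $T_k$ be the spectral projector of $G_k$ for the eigenvalues above $\eps^2$, and let $T_k^\perp=\id-T_k$. Then $T_k\le G_k/\eps^2$ and $T_m^\perp ZZ^\dagger T_m^\perp\le T_m^\perp G_mT_m^\perp\le\eps^2\id$. Thus $\norm{T_m^\perp Z}\le\eps$, and
\begin{equation}\label{eq:threshold}
\norm{T_k\phi}^2\le\frac{\braket{\phi|G_k|\phi}}{\eps^2},\qquad
\norm{T_m^\perp\phi}\le\eps+\norm{\phi-Z\phi}.
\end{equation}
Measure $\{T_k,T_k^\perp\}$ for $k=1,2,\dots$ and output the first $k$ for which $T_k$ occurs, or $1$ if there is none. The outcome $m$ has probability at least $\norm\xi^2$, where $\xi=T_mT_{m-1}^\perp\cdots T_1^\perp\phi$. For any projector $P$ and vector $\chi$, Pythagoras' theorem applied to $\phi-P\chi=(\id-P)\phi+P(\phi-\chi)$ gives
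\begin{equation*}
\norm{\phi-P\chi}^2\le\norm{(\id-P)\phi}^2+\norm{\phi-\chi}^2.
\end{equation*}
Using this $m$ times, we get
\begin{equation*}
\norm{\phi-\xi}^2\le\norm{T_m^\perp\phi}^2+\sum_{k<m}\norm{T_k\phi}^2.
\end{equation*}
Since $1-\norm\xi^2\le2(1-\norm\xi)\le2\norm{\phi-\xi}$, the claim follows from~\eqref{eq:threshold}.
\end{proof}

\subsection{Achievability}\label{sec:direct}

Say that a positive definite state $\alpha_{A'B}$ \emph{fits} a state $\omega_{A'B}$ if the three numbers
\begin{gather*}
\tr[(\omega-\alpha)\log\alpha],\qquad\tr[(\omega_B-\alpha_B)\log\alpha_B],\\
H(A')_\omega-H(A')_\alpha
\end{gather*}
are all smaller than $\eta$ in absolute value. The block length plays no role in this definition.

\begin{lemma}\label{lem:cover}
For $r,\eta>0$ there are finitely many positive definite states $\alpha^1,\dots,\alpha^N$ on $A'B$, each with $I(A':B)_{\alpha^j}\ge r+9\eta$, such that every state $\omega$ with $I(A':B)_\omega\ge r+10\eta$ is fitted by one of them.
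\end{lemma}

\begin{proof}
Given such an $\omega$, put $\alpha=(1-s)\omega+s\tau_{A'B}$ with $0<s<1$. The first two numbers above have absolute value at most $2s\log(d_Ad_B/s)$. By continuity of $H$, for small $s$ the state $\alpha$ therefore fits $\omega$ and has $I(A':B)_\alpha\ge r+9\eta$. The states fitted by a given $\alpha$ form an open set, and the states $\omega$ in question form a compact set. Take a finite subcover.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Put $d=d_A$ and $\eta=\Delta/10$, and take $\alpha^1,\dots,\alpha^N$ from Lemma~\ref{lem:cover}. We may assume that $N\ge1$, since otherwise the claim is empty, and that $n$ is large, since we can increase $c$. All implied constants depend only on $d_A,d_B,r,\Delta$.

\emph{Entanglement.} Let
\begin{equation*}
L_j=\bigl\lceil d^n\,2^{-n(H(A')_{\alpha^j}-4\eta)}\bigr\rceil.
\end{equation*}
The number being rounded is at least one, so rounding at most doubles it. The users share an array with $M$ rows and $\max_jL_j$ columns. Each cell $(m,l)$ holds a copy of $(\Phi^+_{A'A})^{\otimes n}$, with $A^n$ at the sender and $A'^n$ at the receiver. The whole array is a maximally entangled state.

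\emph{Encoder.} By~\eqref{eq:typ}, the operator
\begin{equation*}
K=2^{n(H(\rho)-2\eta)/2}\,P_\rho\sqrt{\rho^{\otimes n}}
\end{equation*}
on $A^n$ satisfies $0\le K\le\id$. To send $m$, the sender measures the cells $(m,1),(m,2),\dots$ in turn, with Kraus operators $K$ (success) and $\sqrt{\id-K^2}$ (failure). She stops at the first success and sends her half of that cell through the channel. If all attempts fail, she sends a fixed state.

Write $\psi=\ket{\psi^\rho}^{\otimes n}$. Then
\begin{equation*}
K\ket{\Phi^+}^{\otimes n}=d^{-n/2}\,2^{n(H(\rho)-2\eta)/2}\,P_\rho\psi,
\end{equation*}
and $\norm{\psi-P_\rho\psi}^2\le2d/(n\eta^2)$ by~\eqref{eq:cheb}. So each attempt succeeds with probability $p\ge\frac12d^{-n}2^{n(H(\rho)-2\eta)}$. A success leaves the cell in the state $\tilde\psi=P_\rho\psi/\norm{P_\rho\psi}$, and $\norm{\tilde\psi-\psi}=O(n^{-1/2})$.

\emph{Decoder.} On $A'^nB^n$ define $Z_j=(\id\otimes P_{\alpha^j_B})P_{\alpha^j}$. The first inequality in~\eqref{eq:typ} for $\alpha^j$, followed by the second for $\alpha^j_B$, gives
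\begin{equation}\label{eq:partial}
\tr_{A'^n}[Z_jZ_j^\dagger]\le2^{n(H(A'|B)_{\alpha^j}+4\eta)}\,\id_{B^n}.
\end{equation}
Let $Z_j^{k,l}$ be $Z_j$ acting on the receiver's half of cell $(k,l)$ and the channel output. The receiver performs the measurement of Lemma~\ref{lem:decoder} with $\eps=n^{-1/2}$ and
\begin{equation*}
G_k=\sum_{j=1}^N\sum_{l=1}^{L_j}Z_j^{k,l}(Z_j^{k,l})^\dagger.
\end{equation*}

\emph{Error.} Suppose that $I(\rho,\cN)\ge r+\Delta$ and that $m$ is sent. Choose $j$ such that $\alpha^j$ fits $\omega=\cN(\psi^\rho)$. Since $H(\rho)=H(A')_\omega>H(A')_{\alpha^j}-\eta$, we have $pL_j\ge\frac12 2^{n\eta}$. The first $L_j$ attempts therefore all fail with probability at most $\exp(-\frac12 2^{n\eta})$.

Now condition on the first success occurring in a given column $l\le L_j$. Let $V_{A\to BE}$ be an isometric dilation of $\cN$. After transmission, the global state $\phi$ is the tensor product of $V^{\otimes n}\tilde\psi$ with pure states of the other cells. The operator $Z=Z_j^{m,l}$ satisfies $ZZ^\dagger\le G_m$. The vector $v=V^{\otimes n}\psi$ purifies $\omega^{\otimes n}$, and $\id-QP=(\id-Q)+Q(\id-P)$ for any $P,Q$. Hence
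\begin{align*}
\norm{\phi-Z\phi}&\le2\norm{\tilde\psi-\psi}+\norm{(\id-P_{\alpha^j_B})v}+\norm{(\id-P_{\alpha^j})v}\\
&=O(n^{-1/2}).
\end{align*}
Here we applied~\eqref{eq:cheb} to $\alpha^j_B$ and $\alpha^j$. The constant is uniform because the finite list $\alpha^1,\dots,\alpha^N$ does not depend on $n$, $\rho$, or $\cN$.

A row $k\ne m$ has not been touched, so the receiver's half of each of its cells is maximally mixed and independent of $B^n$. By~\eqref{eq:partial},
\begin{align*}
\braket{\phi|G_k|\phi}&\le\sum_{t=1}^NL_t\,d^{-n}\,2^{n(H(A'|B)_{\alpha^t}+4\eta)}\\
&\le2\sum_{t=1}^N2^{-n(I(A':B)_{\alpha^t}-8\eta)}\le2N\,2^{-n(r+\eta)}.
\end{align*}
The sum over $k\ne m$ is thus at most $2N2^{-n\eta}$. By Lemma~\ref{lem:decoder}, the conditional error probability is $O(n^{-1/2})$ for every $l\le L_j$. Adding the probability that the first $L_j$ attempts fail proves the claim.
\end{proof}

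To transmit entanglement, take $M_0=\lfloor2^{nr/2}\rfloor$ and $M=M_0^2$. The sender teleports $A_0$~\cite{teleportation} through one more maximally entangled state and sends the outcome of her Bell measurement with the code above. Whenever that outcome is decoded correctly, the final state is exactly $\Phi^+_{A_0R}$. The fidelity is therefore at least $1-c/\sqrt n$, and the rate $\frac1n\log M_0$ tends to $r/2$.

Given $\rho$ and $0<r<\inf_iI(\rho,\cN^i)$, apply this with $\Delta=\inf_iI(\rho,\cN^i)-r$. One code then works for all $i$, so $Q_E(\Pi)\ge r/2$. Since rate zero is trivially achievable,
\begin{equation*}
Q_E(\Pi)\ge\frac12\sup_\rho\inf_{i\in\cI}I(\rho,\cN^i).
\end{equation*}

\subsection{Converse}\label{sec:converse}

\begin{lemma}\label{lem:info}
Let $\cN_{A\to B}$ be a channel.
\begin{enumerate}
\item[(a)] Every state $\sigma_{RYA}$ satisfies
\begin{equation*}
I(R:YB)_{\cN(\sigma)}\le I(R:Y)_\sigma+I(\sigma_A,\cN).
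\end{equation*}
\item[(b)] If $\bar\rho$ is the average of the $n$ one-system marginals of $\rho_{A^n}$, then $I(\rho_{A^n},\cN^{\otimes n})\le nI(\bar\rho,\cN)$.
\item[(c)] If $d_{A_0}=d_R=M_0$, $\sigma_R=\tau_R$, and $F=\tr[\Phi^+\sigma_{A_0R}]$, then $I(R:A_0)_\sigma\ge2F\log M_0-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Dilate $\cN$ to an isometry $V_{A\to BE}$. A purified input gives a pure state on $A'BE$, so
\begin{equation}\label{eq:BE}
I(\rho,\cN)=H(B)_{V\rho V^\dagger}+H(B|E)_{V\rho V^\dagger}.
\end{equation}
Both terms are concave in $\rho$ and subadditive by~\eqref{eq:subadd}, which proves (b). Part (a) follows from~\eqref{eq:wm} and~\eqref{eq:BE}, since
\begin{align*}
I(R:YB)-I(R:Y)&=I(RY:B)-I(Y:B)\\
&\le H(B)-H(B|RY)\\
&\le H(B)+H(B|E).
\end{align*}
For (c), the test $\Phi^+$ accepts $\sigma$ with probability $F$ and $\sigma_{A_0}\otimes\tau_R$ with probability $M_0^{-2}$. The relative entropy of these two binary distributions is at least $F\log M_0^2-1$, and at most $I(R:A_0)_\sigma$.
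\end{proof}

Consider a code with informed receiver and error at most $\delta<1$. Its channel input $\rho_{A^n}$ does not depend on $i$, and $I(R:B_1)=0$. Apply (c), monotonicity under the $i$-th decoder, (a) for the channel $(\cN^i)^{\otimes n}$, and then (b). For every $i$ this gives
\begin{align*}
2(1-\delta)\log M_0-1&\le I(R:B_1B^n)\\
&\le I(\rho_{A^n},(\cN^i)^{\otimes n})\le nI(\bar\rho,\cN^i).
\end{align*}
Take the infimum over $i$ and bound the result by its supremum over $\bar\rho$. Letting $n\to\infty$ and then $\delta\to0$ yields
\begin{equation*}
Q_{E,IR}(\Pi)\le\frac12\sup_\rho\inf_{i\in\cI}I(\rho,\cN^i).
\end{equation*}
This completes the proof of Theorems~\ref{thm:main} and~\ref{thm:IR}.

\section{Informed sender}\label{sec:IS}

From now on let $C=\inf_i\max_\rho I(\rho,\cN^i)$.

\subsection{Achievability}

Let $0<r<C$ and $\Delta=C-r$. A sender who knows $i$ picks a state $\rho^i$ maximizing $I(\cdot,\cN^i)$ and uses the encoders $\mathcal E^{\rho^i,m}$ of Proposition~\ref{prop:code}. The shared state and the decoder are the same for all $i$. Teleportation gives $Q_{E,IS}(\Pi)\ge r/2$, and hence $Q_{E,IS}(\Pi)\ge C/2$.

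\subsection{Converse}\label{sec:ISconverse}

Fix $i$. We allow both users to know $i$, and we also allow feedback. Let $Y$ denote everything the receiver holds at a given time. Initially $I(R:Y)=0$. The sender's operations leave this quantity unchanged. The receiver's operations, including handing a system back, cannot increase it. By Lemma~\ref{lem:info}(a), each channel use raises it by at most $\max_\rho I(\rho,\cN^i)$. Lemma~\ref{lem:info}(c) then shows that a code with error at most $\delta$ has
\begin{equation*}
2(1-\delta)\log M_0-1\le n\max_\rho I(\rho,\cN^i).
\end{equation*}
As $i$ was arbitrary, $Q_{E,IS}(\Pi)$ and $Q_{E,F}(\Pi)$ are both at most $C/2$. In particular, Theorem~\ref{thm:IS} holds.

\section{Feedback assistance}\label{sec:F}

As in~\cite{wolfowitz78,bgw}, the users first spend a few channel uses on estimation. Here the estimate serves only to choose an input state. A fixed accuracy is enough for that purpose, and so the size of $\cI$ does not matter.

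\begin{proof}[Proof of Theorem~\ref{thm:F}]
By Section~\ref{sec:IS}, it remains to show that $Q_{E,F}(\Pi)\ge C/2$ when $C>0$. Let $0<\Delta<C/3$ and $r=C-3\Delta$.

Fix a measurement on $A'B$ with finitely many outcomes whose statistics determine the state. Let $q_\cN$ be its outcome distribution on $\cN(\Phi^+_{A'A})$. The map $\cN\mapsto q_\cN$ is continuous and injective on the compact set of all channels from $A$ to $B$. So $I(\rho,\cN)$ is a uniformly continuous function of $(\rho,q_\cN)$, and there is a $\gamma>0$ such that
\begin{equation}\label{eq:uc}
\norm{q_\cN-q_{\cN'}}\le2\gamma\ \Longrightarrow\ \max_\rho\lvert I(\rho,\cN)-I(\rho,\cN')\rvert\le\Delta.
\end{equation}

In the first $k=\lceil\sqrt n\rceil$ uses, the sender transmits her halves of $k$ shared states $\Phi^+_{A'A}$. The receiver measures each pair and returns the empirical distribution $\hat q$. If the channel is $\cN^i$, then $\mathbb E\norm{\hat q-q_{\cN^i}}^2\le1/k$. Hence $\norm{\hat q-q_{\cN^i}}\le\gamma$ except with probability at most $1/(k\gamma^2)$.

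The sender picks a channel $\hat\cN$ minimizing $\norm{\hat q-q_{\hat\cN}}$ and a state $\hat\rho$ maximizing $I(\cdot,\hat\cN)$. Outside the exceptional event, $\norm{q_{\hat\cN}-q_{\cN^i}}\le2\gamma$, and two applications of~\eqref{eq:uc} give
\begin{equation*}
I(\hat\rho,\cN^i)\ge\max_\rho I(\rho,\cN^i)-2\Delta\ge r+\Delta.
\end{equation*}
On the remaining $n-k$ uses, with fresh entanglement, she teleports using the code of Proposition~\ref{prop:code} with input state $\hat\rho$. For every $i$ the fidelity is at least $1-1/(k\gamma^2)-c/\sqrt{n-k}$, and the rate tends to $r/2$. Finally, let $\Delta\to0$.
\end{proof}

\section{Conclusion}

One code built from typical projectors achieves all four entanglement-assisted capacities of a finite-dimensional compound channel. The uncertainty about the channel enters through a finite sum whose length $N$ does not depend on the block length.

The argument is aimed at the capacity formulas, and earlier proofs give finer information. Our array contains exponentially many entangled pairs, which~\eqref{eq:capacity} permits, whereas the code of~\cite{bgw} for uninformed users needs only linearly many. We prove an error bound of order $n^{-1/2}$ with a constant that comes from compactness, whereas the test of~\cite{wmt} has exponentially small errors. We also do not recover the one-shot entropic bounds of~\cite{bgw,ajw-compound}.

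\end{document}
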